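# Interior Point Trajectories for Scaled $P_*$ Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshise proved a homeomorphism theorem for the interior point map $H=(x\circ y,F(x,y,z))$ of a monotone mixed complementarity problem over a symmetric cone. We keep the conditions on the free variable $z$ and replace monotonicity by a scaled $P_*$ condition with a parameter $\kappa\ge0$. Unlike the Cartesian $P_*(\kappa)$ condition, it admits non-monotone problems on every irreducible cone of rank at least two. We prove that $H$ attains every pair of an interior weight and a strictly feasible right-hand side, and is proper over these pairs. It is a homeomorphism over the weights whose condition numbers on the irreducible factors lie below an explicit, dimension-free bound. The bound is infinite for $\kappa=0$. For $\kappa>0$ it is best possible on second-order cones. On semidefinite cones, its growth exponent as $\kappa\to0$ is best possible among bounds independent of the rank. For linear problems on one second-order cone, the condition is also necessary for this injectivity to hold under every scaling.

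**Key words.** Complementarity problem, symmetric cone, $P_*(\kappa)$ property, weighted central path, interior point method

## 1 Introduction

Consider a Euclidean Jordan algebra $(V,\circ)$ of dimension $n$, with identity $e$, cone of squares $K$ and scalar product $\langle u,v\rangle=\mathrm{tr}(u\circ v)$. A continuous map $F$ with values in $V\times\Re^m$ defines the mixed complementarity problem

$$\text{(CP)}\qquad \text{Find }(x,y,z)\in K\times K\times\Re^m\quad\text{s.t.}\quad F(x,y,z)=0,\ \ x\circ y=0 .$$

Its interior point map is

$$H(x,y,z):=(x\circ y,\ F(x,y,z)),\qquad (x,y,z)\in\mathcal D:=\mathrm{int}K\times\mathrm{int}K\times\Re^m .$$

We call $x\circ y$ the *weight* and put $\mathcal U:=\{(x,y)\in\mathrm{int}K\times\mathrm{int}K:\ x\circ y\in\mathrm{int}K\}$.

Yoshise [23, Theorem 3.10] considered maps $F$ that are equilevel-monotone, $z$-bounded and $z$-injective. For these maps, $H$ is proper with respect to $\mathrm{int}K\times F(\mathcal U\times\Re^m)$ and maps $\mathcal U\times\Re^m$ homeomorphically onto that set. This extends theorems of Monteiro and Pang [16, 17], which remain the basis of current work on weighted paths [14]. Other weight maps for monotone semidefinite problems are studied in [3, 18].

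On the nonnegative orthant, monotonicity is not needed. A theory of trajectories is available for $P_0$ maps under boundedness conditions [9], and for the $P_*(\kappa)$ class of Kojima, Megiddo, Noma and Yoshise [10]. The usual extension to symmetric cones is the Cartesian $P_*(\kappa)$ class [11, 13]. It compares scalar products on different factors of $K$, so on a single semidefinite or second-order cone it reduces to monotonicity.

There are also non-monotone results on irreducible cones. Chi, Gowda and Tao [2] and Gowda [6] prove existence of weighted solutions of linear problems under degree or copositivity hypotheses. The uniqueness theorem of [2] concerns the orthant. Chua and Yi [4] analyze a smoothing continuation method under a $P$-type condition. We know of no homeomorphism theorem for $H$ that covers a non-monotone class on irreducible cones of rank at least two. This paper gives one.

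Write $V=V^{(1)}\oplus\cdots\oplus V^{(N)}$ as a sum of simple ideals, and let $P(a)$ be the quadratic representation. For $h,k\in V$ and $a\in\mathrm{int}K$, define

$$Q_a(h,k):=\langle h,P(a)h\rangle+\langle k,P(a)^{-1}k\rangle,$$

$$\omega(h,k):=\inf_{a\in\mathrm{int}K}\|P(a)^{1/2}h+P(a)^{-1/2}k\|^2=2\langle h,k\rangle+\inf_{a\in\mathrm{int}K}Q_a(h,k).$$

**Assumption 1.1** The map $F:\mathcal D\to V\times\Re^m$ is continuous and has the following properties.

**(i)** (*Scaled $P_*$ condition.*) There are constants $\kappa,\kappa'\ge0$ such that, whenever $F(x,y,z)=F(x',y',z')$, the differences $h=x-x'$ and $k=y-y'$ satisfy

$$\langle h,k\rangle+\kappa\,\omega(h,k)+4\kappa'\sum_{j=1}^N\max\{\langle h^{(j)},k^{(j)}\rangle,0\}\ \ge\ 0. \tag{1}$$

**(ii)** (*$z$-boundedness.*) Along any sequence in $\mathcal D$ on which $(x,y)$ and $F$ are bounded, $z$ is bounded.

**(iii)** (*$z$-injectivity.*) $F(x,y,z)=F(x,y,z')$ implies $z=z'$.

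The case $\kappa=\kappa'=0$ is the assumption of [23], and $\kappa=0$ is the Cartesian $P_*(\kappa')$ condition. On the orthant, $\omega(h,k)=4\sum_i\max\{h_ik_i,0\}$, so (1) is the classical $P_*(\kappa+\kappa')$ condition. The idea of imposing a $P$-type property under all cone scalings comes from the ultra $P$-property of Gowda and Sznajder [7].

Let $\mathrm{cond}(w)$ be the ratio of the largest to the smallest eigenvalue of $w$. Put

$$\gamma_\kappa:=\left(\frac{\sqrt{1+4\kappa}+1}{\sqrt{1+4\kappa}-1}\right)^2\quad(\kappa>0),\qquad\gamma_0:=\infty,$$

$$\mathcal W_\kappa:=\left\{w\in\mathrm{int}K:\ \begin{array}{ll}\mathrm{cond}(w^{(j)})<\gamma_\kappa^2&\text{if }\mathrm{rank}\,V^{(j)}=2,\\ \mathrm{cond}(w^{(j)})<\gamma_\kappa&\text{if }\mathrm{rank}\,V^{(j)}\ge3\end{array}\right\},$$

and $\mathcal U_\kappa:=\{(x,y)\in\mathcal U:\ x\circ y\in\mathcal W_\kappa\}$. The set $\mathcal W_\kappa$ is an open convex cone containing $e$. It does not depend on $\kappa'$, and $\mathcal W_0=\mathrm{int}K$.

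Section 2 proves the inequalities for the Jordan product on which the paper rests.

Section 3 contains the main result, Theorem 3.4. Under Assumption 1.1, $H$ maps $\mathcal U\times\Re^m$ properly onto $\mathrm{int}K\times F(\mathcal D)$, and it maps $\mathcal U_\kappa\times\Re^m$ homeomorphically onto $\mathcal W_\kappa\times F(\mathcal D)$. Theorem 3.10 of [23] follows by taking $\kappa=\kappa'=0$.

Section 4 derives trajectories leading to solutions of strictly feasible problems and gives non-monotone examples.

Section 5 shows that for $\kappa>0$ a restriction on the weights is unavoidable on every cone other than an orthant, and that the bound in rank two is exact. In rank at least three, we locate the threshold between $\gamma_\kappa$ and $\gamma_\kappa^2$ but do not determine it. Section 6 lists open questions.

## 2 Key inequalities for the symmetric cone

We write $L(u)v=u\circ v$ and

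$$P(u,v):=L(u)L(v)+L(v)L(u)-L(u\circ v),\qquad P(u):=P(u,u).$$

The symbol $\succeq$ denotes the semidefinite order on self-adjoint operators. We begin with standard facts.

**Proposition 2.1**

**(i)** *Let $x=\sum_ix_ic_i$ be a spectral decomposition. Then $V$ is the orthogonal sum of the Peirce spaces $V_{il}$ $(i\le l)$, on which $L(x)$ and $P(x)$ act as the scalars $(x_i+x_l)/2$ and $x_ix_l$. If $V$ is simple, every $V_{il}$ is nonzero.*

**(ii)** *$P(P(a)b)=P(a)P(b)P(a)$ and $\det(P(a)b)=(\det a)^2\det b$. If $a,b\in\mathrm{int}K$, then $P(a)\,\mathrm{int}K=\mathrm{int}K$, $P(a)^t=P(a^t)$ and $(P(a)b)^{-1}=P(a)^{-1}b^{-1}$.*

**(iii)** *For $x,y\in\mathrm{int}K$, the point $a=P(x^{-1/2})(P(x^{1/2})y)^{1/2}\in\mathrm{int}K$ satisfies $P(a)x=y$.*

**(iv)** *For $x\in\mathrm{int}K$, $L(x)^{-1}$ maps $K$ into $K$ and $\mathrm{int}K$ into $\mathrm{int}K$.*

**(v)** *For $x\in\mathrm{int}K$ and $u\in K$, $P(x,u)\succeq0$. If $u\in\mathrm{int}K$, then $P(x,u)\succ0$ and $P(x,u)^{-1}K\subseteq K$.*

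**(vi)** *If $x,y\in K$ and $x\circ y\in\mathrm{int}K$, then $x,y\in\mathrm{int}K$.*

Proof: For (i) and (ii), see [5, Chapters II–IV]. Assertion (iii) follows from (ii); the point $a$ is the scaling point of Nesterov and Todd [19].

By (i), $L(x)^{-1}=\int_0^\infty P(\exp(-sx/2))\,ds$, which gives (iv). Polarizing the first identity of (ii) gives $P(x,u)=P(x^{1/2})L(P(x^{-1/2})u)P(x^{1/2})$, and (v) follows.

If $x\in K\setminus\mathrm{int}K$, some nonzero idempotent $c$ satisfies $x\circ c=0$. Then $\langle x\circ y,c\rangle=\langle y,x\circ c\rangle=0$, so $x\circ y\notin\mathrm{int}K$. This proves (vi). ∎

We also use Macdonald's theorem [8, Chapter I]: a Jordan polynomial identity in three variables, linear in one of them, holds in all Jordan algebras if it holds in all associative algebras with $u\circ v=(uv+vu)/2$.

The next lemma is a Perron–Frobenius comparison, in the spirit of Woronowicz's extremal property of self-polar forms [22].

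**Lemma 2.2** *If $x\in\mathrm{int}K$, $u\in V$ and $q:=x\circ u\in K$, then $P(x,u)\succeq P(q^{1/2})$.*

Proof: Replacing $u$ by $u+\epsilon x^{-1}$ and letting $\epsilon\downarrow0$, we may assume $q\in\mathrm{int}K$. Then $u\in\mathrm{int}K$, and $\Psi:=P(x,u)^{-1}P(q^{1/2})$ maps $K$ into $K$.

Since $P(x,u)e=q=P(q^{1/2})e$, we have $\Psi e=e$. Hence $\Psi$ maps the bounded neighborhood $(e-K)\cap(K-e)$ of the origin into itself, and its spectral radius is at most one. The self-adjoint operator $P(x,u)^{-1/2}P(q^{1/2})P(x,u)^{-1/2}$ is similar to $\Psi$, so it is $\preceq I$. ∎

**Lemma 2.3** *Let $V$ be simple, $x\in\mathrm{int}K$, $y\in V$ and $w:=x\circ y$. If $w\in K$ and $e-w\in K$, then*

$$L(x)L(y)+L(y)L(x)\ \succeq\ 2L(y)P(x)L(y).$$

Proof: Define

$$q:=w^2-x\circ P(y)x,\qquad S:=P(w)-\tfrac12\big(P(x)P(y)+P(y)P(x)\big).$$

The operator $S$ is self-adjoint. We first show that

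$$S^2=P(q),\qquad 2L(y)P(x)L(y)=P(x,P(y)x)+P(w)+S. \tag{2}$$

In an associative algebra put $s=(xy-yx)/2$, so that $xy=w+s$ and $yx=w-s$. Then $x\circ(yxy)=w^2+s^2$, whence $q=-s^2$. Also

$$\tfrac12(xy\,h\,yx+yx\,h\,xy)=whw-shs,$$

whence $Sh=shs$ and $S^2h=qhq$. Finally,

$$2L(y)P(x)L(y)h=\tfrac12(yxy\,h\,x+x\,h\,yxy)+\tfrac12(xy\,h\,xy+yx\,h\,yx),$$

and the last term equals $whw+shs$. Macdonald's theorem now gives (2).

Next we show $q\in K$. Since $P(q)=S^2\succeq0$ and $V$ is simple, Proposition 2.1(i) gives $q\in K\cup(-K)$. Moreover,

$$\mathrm{tr}(q)=\|w\|^2-\langle x,P(y)x\rangle=\langle x,(L(y^2)-L(y)^2)x\rangle\ge0,$$

because $L(y^2)-L(y)^2$ has the eigenvalues $(y_i-y_l)^2/4$. Thus $q\in K$, and

$$S\preceq(S^2)^{1/2}=P(q^{1/2}).$$

Put $u:=y-P(y)x$ and $u_0:=L(x)^{-1}q$. Then $x\circ(u-u_0)=w-w^2\in K$, so $u-u_0\in K$. By Proposition 2.1(v) and Lemma 2.2,

$$P(x,u)\succeq P(x,u_0)\succeq P(q^{1/2})\succeq S.$$

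The eigenvalues $w_i$ of $w$ lie in $[0,1]$, so $(w_i+w_l)/2\ge w_iw_l$, that is, $L(w)\succeq P(w)$. Using (2), we conclude that

$$L(x)L(y)+L(y)L(x)-2L(y)P(x)L(y)=[P(x,u)-S]+[L(w)-P(w)]\succeq0.\qquad∎$$

We call $(h,k)$ *tangent at* $(x,y)$ if $x\circ k+y\circ h=0$. At a point of $\mathcal U$, a nonzero tangent pair has $\langle h,k\rangle<0$; see [21] and [23, Lemma 2.7]. For quantitative estimates near the semidefinite central path, see [15]. The next two propositions give estimates on all of $\mathcal U$.

**Proposition 2.4** *Let $V$ be simple, $(x,y)\in\mathcal U$ and $\gamma=\mathrm{cond}(x\circ y)$. There is $a\in\mathrm{int}K$ such that every pair tangent at $(x,y)$ satisfies*

$$Q_a(h,k)\le-(\gamma^{1/2}+\gamma^{-1/2})\langle h,k\rangle .$$

Proof: Let $w=x\circ y$, $\beta=\lambda_{\max}(w)$ and $0<\alpha<\lambda_{\min}(w)$. Put

$$y':=\frac{y-\alpha x^{-1}}{\beta-\alpha},\qquad k':=\frac{k+\alpha P(x)^{-1}h}{\beta-\alpha}.$$

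The eigenvalues of $x\circ y'$ lie in $(0,1]$, so $y'\in\mathrm{int}K$. Since $L(x)P(x)^{-1}=L(x^{-1})$, the pair $(h,k')$ is tangent at $(x,y')$.

Write $k'=L(y')\eta$. Then $L(y')h=-L(x)L(y')\eta$, and Lemma 2.3 gives

$$-\langle h,k'\rangle=\langle\eta,L(x)L(y')\eta\rangle\ge\langle k',P(x)k'\rangle .$$

Multiplying by $(\beta-\alpha)^2$ and expanding, we obtain

$$\alpha\beta\langle h,P(x)^{-1}h\rangle+\langle k,P(x)k\rangle\le-(\alpha+\beta)\langle h,k\rangle .$$

By continuity this also holds for $\alpha=\lambda_{\min}(w)$. For that value, divide by $\sqrt{\alpha\beta}$ and take $a=(\alpha\beta)^{1/4}x^{-1}$. ∎

For the second-order cone, a different scaling halves the exponent.

**Proposition 2.5** *Let $V$ be simple of rank two, $(x,y)\in\mathcal U$ and $\gamma=\mathrm{cond}(x\circ y)$. There is $a\in\mathrm{int}K$ such that every pair tangent at $(x,y)$ satisfies*

$$Q_a(h,k)\le-(\gamma^{1/4}+\gamma^{-1/4})\langle h,k\rangle .$$

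Proof: Identify $V$ with $\Re\times\Re^{n-1}$, $n\ge3$, where $u\circ v=(u^Tv,\ u_0\bar v+v_0\bar u)$ and $\det u=u_0^2-|\bar u|^2$. Here $|\cdot|$ is the standard Euclidean norm, and $\langle u,v\rangle=2u^Tv$.

For $s,t>0$, the pair $(h,k)$ is tangent at $(x,y)$ exactly when $(sh,tk)$ is tangent at $(sx,ty)$. Such factors can be absorbed into $a$, so we may assume $\det x=\det y=1$. By Proposition 2.4 we may also assume $\gamma>1$. Then $x$ and $y^{-1}$ are linearly independent.

Write $x=(A,\bar x)$, $y=(B,\bar y)$ and $w=x\circ y=(w_0,\bar w)$. Put

$$\theta:=\tfrac14\log\gamma,\qquad\delta:=\tfrac12\log(B/A),\qquad c:=\sqrt{\det w},\qquad\sigma:=\sqrt{|\bar x|^2|\bar y|^2-(\bar x^T\bar y)^2}.$$

The eigenvalues of $w$ are $c\exp(\pm2\theta)$. Using $|\bar x|^2=A^2-1$, $|\bar y|^2=B^2-1$ and $\bar x^T\bar y=w_0-AB$, we get

$$w_0=c\cosh2\theta,\quad|\bar w|=c\sinh2\theta,\quad|\bar w|^2=2ABw_0-A^2-B^2,\quad c^2=1-\sigma^2. \tag{3}$$

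*A normal form.* Let $E$ be a three-dimensional subalgebra containing $e,x,y$. Take $g\in E\cap\mathrm{int}K$ with $P(g)x=y$, so that $\det g=1$. Put $v:=P(g)^{1/2}x$. Then

$$w_0=x^Ty=|v|^2\ge\det v=1.$$

The operators $L(x)^{-1}L(y)$ and $P(g)$ both send $x$ to $y$ and $y^{-1}$ to $x^{-1}$. Therefore

$$M:=P(g)^{-1/2}L(x)^{-1}L(y)P(g)^{-1/2}$$

fixes a plane in $E$ pointwise. On $E$, the determinants of $L(x),L(y),P(g)$ are $A,B,1$. On $E^\perp$, these operators are the scalars $A,B,1$. Hence, in a suitable orthonormal basis, $T:=\exp(-\delta)M$ is a direct sum of scalars $\exp(\pm\delta)$ and one block

$$\begin{pmatrix}\exp(-\delta)&b\\0&\exp(\delta)\end{pmatrix},\qquad b\ge0 .$$

To find $b$, let $[u]$ denote the cross product with $u$ on $E\cong\Re^3$. Recall that $G[u]G^T=(\det G)[G^{-T}u]$ for invertible $G$. On $E$ we have $L(y)L(x)-L(x)L(y)=\pm\sigma[e]$. With $G=P(g)^{-1/2}L(x)^{-1}$, this gives $M-M^T=\pm(\sigma/A)[v]$ on $E$. Consequently,

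$$b=\sigma\sqrt{w_0/(AB)} .$$

*A scalar inequality.* Let $\zeta:=|\bar w|/\sqrt{AB}$. By (3),

$$4\cosh^2\delta+\zeta^2=2(1+w_0),\qquad4\cosh^2\theta=\frac{2(c+w_0)}c,\qquad b^2\sinh^2\theta=\zeta^2\frac{(1-c^2)w_0}{2c(c+w_0)}.$$

The Cauchy–Schwarz inequality therefore yields

$$\begin{aligned}4\cosh^2\theta-(2\cosh\delta+b\sinh\theta)^2&\ge\frac{2(c+w_0)}c-2(1+w_0)\left(1+\frac{(1-c^2)w_0}{2c(c+w_0)}\right)\\&=\frac{w_0(1-c)^2(w_0-1)}{c(c+w_0)}\ \ge\ 0 .\end{aligned}$$

Thus

$$2(\cosh\theta-\cosh\delta)\ge b\sinh\theta. \tag{4}$$

*Conclusion.* Consider $Z:=(\cosh\theta)(T+T^T)-I-T^TT$. Its scalar blocks are $2\exp(\pm\delta)(\cosh\theta-\cosh\delta)\ge0$, which also settles the case $b=0$. If $b>0$, its $2\times2$ block has first diagonal entry $2\exp(-\delta)(\cosh\theta-\cosh\delta)>0$ and determinant

$$4(\cosh\theta-\cosh\delta)^2-b^2\sinh^2\theta\ge0,$$

both by (4). Hence $Z\succeq0$.

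Take $a=\exp(\delta/2)g$. For a tangent pair, $\hat h:=P(a)^{1/2}h$ satisfies $P(a)^{-1/2}k=-T\hat h$. The required inequality is $\langle\hat h,Z\hat h\rangle\ge0$. ∎

The last lemma will give the a priori bounds.

**Lemma 2.6** *For $x,y,x',y'\in\mathrm{int}K$,*

$$\omega(x-x',y-y')\le4(\langle x,y\rangle+\langle x',y'\rangle).$$

Proof: Choose $a\in\mathrm{int}K$ with $P(a)(x+x')=y+y'$. Let $X,X'$ be the images of $x,x'$ under $P(a)^{1/2}$, and let $Y,Y'$ be the images of $y,y'$ under $P(a)^{-1/2}$. All four lie in $K$, and $X-Y'=Y-X'$. Therefore

$$\|X-X'+Y-Y'\|^2=4\langle X-Y',Y-X'\rangle\le4(\langle X,Y\rangle+\langle X',Y'\rangle).$$

The scaling does not change the last two scalar products. ∎

## 3 Homeomorphism of the interior point map

Throughout this section, $F$ satisfies Assumption 1.1 and $\Omega:=F(\mathcal D)$. As in [16, 17, 23], we combine invariance of domain with properness.

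**Lemma 3.1** *Let $p=(x,y,z)$ and $p'=(x',y',z')$ in $\mathcal D$ satisfy $F(p)=F(p')$, and put $h=x-x'$, $k=y-y'$. Then $p=p'$ in each of the following cases.*

**(i)** *The pair $(h,k)$ is tangent at some point of $\mathcal U_\kappa$.*

**(ii)** *$k=-P(a)h$ for some $a\in\mathrm{int}K$.*

Proof: (i): For $\kappa>0$ we have $\gamma_\kappa^{1/2}+\gamma_\kappa^{-1/2}=2+1/\kappa$. Apply Proposition 2.5 to the ideals of rank two and Proposition 2.4 to the others. We obtain $a\in\mathrm{int}K$ and numbers $\chi_j\ge0$ with $\kappa\chi_j<1$ such that

$$Q_{a^{(j)}}(h^{(j)},k^{(j)})\le-(2+\chi_j)\langle h^{(j)},k^{(j)}\rangle\qquad(j=1,\dots,N). \tag{5}$$

In particular, every $\langle h^{(j)},k^{(j)}\rangle$ is nonpositive, and $\omega(h,k)\le-\sum_j\chi_j\langle h^{(j)},k^{(j)}\rangle$. Now (1) gives

$$0\le\sum_j(1-\kappa\chi_j)\langle h^{(j)},k^{(j)}\rangle .$$

Thus all these scalar products vanish, and (5) gives $h=k=0$. By $z$-injectivity, $p=p'$.

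(ii): Since $L(a^{-1})P(a)=L(a)$, the pair is tangent at $(a^{-1},a)\in\mathcal U_\kappa$. ∎

**Lemma 3.2 (cf. Lemma 3.5 of [23])** *The map $F$ is open on $\mathcal D$. If $p_\nu=(x_\nu,y_\nu,z_\nu)\in\mathcal D$, the numbers $\langle x_\nu,y_\nu\rangle$ are bounded, and $F(p_\nu)$ converges to a point of $\Omega$, then $\{p_\nu\}$ is bounded.*

Proof: Fix $(x,y,z)\in\mathcal D$. By Lemma 3.1(ii) with $a=e$, the map $(u,\zeta)\mapsto F(x+u,y-u,\zeta)$ is one-to-one near $(0,z)\in V\times\Re^m$. By invariance of domain, $F$ maps every neighborhood of $(x,y,z)$ onto a neighborhood of $F(x,y,z)$.

Let $F(p_\nu)\to F(\tilde p)$ with $\tilde p\in\mathcal D$, and let $\mathcal N\subset\mathcal D$ be a compact neighborhood of $\tilde p$. For large $\nu$ there is $p'_\nu\in\mathcal N$ with $F(p'_\nu)=F(p_\nu)$. For this pair of points, the sum over $j$ in (1) is at most $\langle x_\nu,y_\nu\rangle+\langle x'_\nu,y'_\nu\rangle$. Together with Lemma 2.6, this gives

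$$\langle x_\nu,y'_\nu\rangle+\langle x'_\nu,y_\nu\rangle\le(1+4\kappa+4\kappa')(\langle x_\nu,y_\nu\rangle+\langle x'_\nu,y'_\nu\rangle).$$

The right side is bounded. By compactness of $\mathcal N$, there is $\eta>0$ with $x'_\nu-\eta e\in K$ and $y'_\nu-\eta e\in K$. The left side is then at least $\eta\,\mathrm{tr}(x_\nu+y_\nu)$. Hence $(x_\nu,y_\nu)$ is bounded, and $z$-boundedness completes the proof. ∎

**Lemma 3.3** *The map $H$ is a local homeomorphism on $\mathcal U_\kappa\times\Re^m$. For each $f\in\Omega$, the point $(e,f)$ has at most one preimage in $\mathcal D$.*

Proof: Suppose two points of a convex subset of $\mathcal U_\kappa\times\Re^m$ have the same image. The identity

$$x\circ y-x'\circ y'=\tfrac12(x+x')\circ(y-y')+\tfrac12(y+y')\circ(x-x')$$

shows that their difference $(h,k)$ is tangent at their midpoint. By Lemma 3.1(i), the points coincide. Since $\mathcal U_\kappa$ is open, invariance of domain gives the first assertion.

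If two points have the image $(e,f)$, then $y=x^{-1}$ and $y'=(x')^{-1}$. Choose $a\in\mathrm{int}K$ with $P(a)x=y'$. Taking inverses gives $P(a)x'=y$. Hence $y-y'=-P(a)(x-x')$, and Lemma 3.1(ii) applies. ∎

We can now prove the main theorem.

**Theorem 3.4 (cf. Theorem 3.10 of [23])** *Let $F$ satisfy Assumption 1.1 with constants $\kappa,\kappa'$. Then $\Omega=F(\mathcal D)$ is open and connected, and the following hold.*

**(i)** *$H^{-1}(C)$ is compact for every compact set $C\subset\mathrm{int}K\times\Omega$.*

**(ii)** *$H$ maps $\mathcal U_\kappa\times\Re^m$ homeomorphically onto $\mathcal W_\kappa\times\Omega$.*

**(iii)** *$H(\mathcal U\times\Re^m)=\mathrm{int}K\times\Omega$.*

Proof: The set $\Omega$ is open by Lemma 3.2. It is connected because $\mathcal D$ is convex.

(i): Take a sequence in $H^{-1}(C)$. After passing to a subsequence, its images converge to some $(w,f)\in C$. By Lemma 3.2, a further subsequence converges to some $(x,y,z)\in K\times K\times\Re^m$. Since $x\circ y=w\in\mathrm{int}K$, Proposition 2.1(vi) places the limit in $\mathcal D$. By continuity it lies in $H^{-1}(C)$.

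(ii): We have $H^{-1}(\mathcal W_\kappa\times\Omega)=\mathcal U_\kappa\times\Re^m$. By (i) and Lemma 3.3, $H$ is a proper local homeomorphism from this set to $\mathcal W_\kappa\times\Omega$. Its fibers are compact and discrete, hence finite.

The cardinality of the fibers is locally constant. Indeed, choose disjoint neighborhoods of the points of one fiber, each mapped homeomorphically onto an open set. By properness, all nearby fibers lie in their union.

Since $\mathcal W_\kappa\times\Omega$ is connected, the cardinality is constant. By Lemma 3.3, it equals one over $H(e,e,0)$. A bijective local homeomorphism is a homeomorphism.

(iii): Join $\pi(0)=H(e,e,0)$ to an arbitrary point $\pi(1)$ by a path $\pi$ in the open connected set $\mathrm{int}K\times\Omega$. By (i), there is a bounded open set $O$ with

$$H^{-1}(\pi([0,1]))\subset O\subset\mathrm{cl}(O)\subset\mathcal U\times\Re^m .$$

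The Brouwer degree $\deg(H,O,\pi(t))$ is then independent of $t$. At $t=0$ there is exactly one preimage, and $H$ is one-to-one near it. The degree of a continuous injection at a point of its image is $\pm1$ [12, Chapter 3]. Thus the degree at $\pi(1)$ is nonzero, and $\pi(1)\in H(O)$. The opposite inclusion is immediate. ∎

In particular, $F(\mathcal U\times\Re^m)=\Omega$. For $\kappa=0$, the theorem gives the full conclusion of [23, Theorem 3.10], for every $\kappa'$. For $\kappa>0$, properness and existence still hold for all interior weights, and only uniqueness is restricted to $\mathcal W_\kappa$.

## 4 Solvability of (CP) and examples

**Corollary 4.1 (cf. Corollary 4.4 of [23])** *Let $F$ be continuous on $K\times K\times\Re^m$, and let its restriction to $\mathcal D$ satisfy Assumption 1.1. Suppose that (CP) is strictly feasible, that is, $0\in\Omega=F(\mathcal D)$.*

**(i)** *Let $\pi:[0,1]\to V\times\Omega$ be continuous, with $\pi(0)=0$ and $\pi(t)\in\mathcal W_\kappa\times\Omega$ for $t>0$. For instance, one may take $\pi(t)=(tw,0)$ with $w\in\mathcal W_\kappa$. Then $H(p(t))=\pi(t)$ has a unique solution $p(t)\in\mathcal D$ for each $t\in(0,1]$. The trajectory $p$ is continuous and bounded, and its accumulation points as $t\downarrow0$ solve (CP).*

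**(ii)** *For every $w\in K$, the system $x\circ y=w$, $F(x,y,z)=0$ has a solution in $K\times K\times\Re^m$.*

Proof: (i): Existence, uniqueness and continuity follow from Theorem 3.4(ii). If $\|p(t_\nu)\|\to\infty$, a subsequence on which $t_\nu$ converges contradicts Lemma 3.2. The last assertion follows from the continuity of $F$.

(ii): Use Theorem 3.4(iii) to solve $H(p_\nu)=(w+e/\nu,0)$. The sequence is bounded by Lemma 3.2, and any accumulation point is a solution. ∎

On the algebra $\mathcal S_r$ of real symmetric $r\times r$ matrices, condition (1) can be checked through the ordinary matrix product.

**Proposition 4.2** *Let $h,k\in\mathcal S_r$, and let $\lambda_1,\dots,\lambda_r\in\mathbb C$ be the eigenvalues of $hk$. Then $Q_a(h,k)\ge2\sum_i|\lambda_i|$ for every $a\in\mathrm{int}K$. Consequently,*

$$\langle h,k\rangle+\kappa\,\omega(h,k)\ge\sum_i\big((1+2\kappa)\,\mathrm{Re}\,\lambda_i+2\kappa|\lambda_i|\big). \tag{6}$$

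Proof: Put $\hat h=a^{1/2}ha^{1/2}$ and $\hat k=a^{-1/2}ka^{-1/2}$. The matrix $\hat h\hat k$ is similar to $hk$. By Weyl's inequality, $\sum_i|\lambda_i|$ is at most the sum of its singular values. That sum is at most $\|\hat h\|\|\hat k\|\le Q_a(h,k)/2$. Finally, $\langle h,k\rangle=\sum_i\mathrm{Re}\,\lambda_i$. ∎

**Example 4.3** Let $A$ be a real matrix with $A+A^T$ positive definite, let $q\in\mathcal S_r$, and let

$$F(x,y)=y-AxA^T-q .$$

Unique solvability of the complementarity problem for such maps was studied in [20]. Choose $\alpha\in[\pi/4,\pi/2)$ with $|\arg(v^*Av)|\le\alpha$ for all nonzero $v\in\mathbb C^r$.

Here $k=AhA^T$. If $hkv=\lambda v$ with $\lambda\ne0$ and $v\ne0$, then $u=hA^Tv$ is nonzero and $u^*Au=\lambda\,v^*Av$. Hence $|\arg\lambda|\le2\alpha$. By (6), Assumption 1.1 holds with $\kappa'=0$ and

$$1+4\kappa=\tan^2\alpha .$$

For instance, let $A$ be the rotation of $\Re^2$ by $\pi/3$. Then $h=\mathrm{diag}(1,-1)$ gives $\langle h,k\rangle=-1$, so $F$ is neither monotone nor Cartesian $P_*$. Theorem 3.4 applies with $\kappa=1/2$. It gives a homeomorphism over all weights of condition number below $(2+\sqrt3)^4\approx194$.

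Nonlinear examples follow by perturbation. For $h\ne0$, write $h=BDB^T$ with $B$ of full column rank and $D$ invertible. The nonzero eigenvalues of $hAhA^T$ are those of the invertible matrix $D(B^TAB)D(B^TA^TB)$. Hence the continuous function $\sum_i(|\lambda_i|+\mathrm{Re}\,\lambda_i)$ is positive on the compact set $\{(h,AhA^T):\|h\|=1\}$.

On a neighborhood of this set, $\omega$ is therefore bounded away from zero, while $\langle h,k\rangle$ is bounded. By homogeneity, $y-AxA^T-g(x)$ satisfies Assumption 1.1 with some finite $\kappa$ whenever $g$ has a sufficiently small Lipschitz constant.

## 5 Sharpness of the weight region

In this section $m=0$ and $F:V\times V\to V$ is linear. Assumption 1.1 then says that (1) holds on $\ker F$. For $b\in\mathrm{int}K$, put

$$F_b(x,y):=F(P(b)^{-1}x,P(b)y),\qquad H_b(x,y):=(x\circ y,F_b(x,y)).$$

Let $1<\Gamma\le\infty$. We call $(h,k)$ *$\Gamma$-tangent* if, for some $b\in\mathrm{int}K$, the pair $(P(b)h,P(b)^{-1}k)$ is tangent at a point $(x,y)\in\mathcal U$ with $\mathrm{cond}(x\circ y)<\Gamma$. This property is preserved by $(h,k)\mapsto(k,h)$, by $(h,k)\mapsto(-h,-k)$, and by $(h,k)\mapsto(sh,tk)$ for $s,t>0$.

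**Lemma 5.1**

**(i)** *If $F$ satisfies Assumption 1.1, so does $F_b$, with the same constants.*

**(ii)** *If $\ker F$ contains a nonzero $\Gamma$-tangent pair, then some $H_b$ takes the same value at two distinct points of $\mathcal U$ whose weight has condition number below $\Gamma$.*

**(iii)** *Let $x=\sum x_ic_i$, $y=\sum y_ic_i$ and $a=\sum a_ic_i$ lie in $\mathrm{int}K$, with $\mathrm{cond}(x\circ y)<\Gamma$. A pair is $\Gamma$-tangent if its Peirce components satisfy*

$$k_{il}=-\frac{y_i+y_l}{(x_i+x_l)a_ia_l}\,h_{il}\qquad(i\le l).$$

**(iv)** *If $1<d<\sqrt\Gamma$, every pair $(h_{11}+h_{12}+h_{22},\ -h_{11}-d\,h_{12}-h_{22})$ with $h_{il}\in V_{il}$ is $\Gamma$-tangent.*

Proof: (i): By Proposition 2.1(ii), $Q_a(P(b)h,P(b)^{-1}k)=Q_{P(b)a}(h,k)$. Hence every term of (1) is invariant under the scaling.

(ii): For some $b$, $\ker F_b$ contains a nonzero pair $(h,k)$ tangent at a point $(x,y)\in\mathcal U$ with $\mathrm{cond}(x\circ y)<\Gamma$. The two points $(x,y)\pm t(h,k)$ have the same value of $F_b$ and the same weight $x\circ y+t^2h\circ k$. Take $t>0$ small.

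(iii): Take $b=a^{-1/2}$ and use Proposition 2.1(i).

(iv): Choose $d^2<\gamma<\Gamma$. In (iii), take $x_2=s$, $y_2=\gamma/s$, $a_2=\sqrt\gamma/s$, and all other eigenvalues equal to one. The multipliers on $V_{11}$ and $V_{22}$ are one. The multiplier on $V_{12}$ is $(s+\gamma)/((1+s)\sqrt\gamma)$, which equals $d$ for some $s>0$. ∎

We say that *uniqueness fails at* $(\kappa,\Gamma)$ if there is a linear $F$ with two properties. It satisfies Assumption 1.1 with constants $\kappa$ and $\kappa'=0$, and its map $H$ is not one-to-one on $\{(x,y)\in\mathcal U:\ \mathrm{cond}(x\circ y)<\Gamma\}$.

**Theorem 5.2**

**(i)** *If $V$ has a simple ideal of rank at least two, uniqueness fails at $(\kappa,\Gamma)$ for every $\kappa>0$ and $\Gamma>\gamma_\kappa^2$.*

**(ii)** *If $V=\mathcal S_r$ with $r\ge2$, uniqueness fails at $\big(\kappa,\ 2(8/\kappa)^{2r/(r-1)}\big)$ for all sufficiently small $\kappa>0$.*

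Proof: (i): Choose a Jordan frame with $c_1,c_2$ in that ideal. Put $c=c_1+c_2$ and $E=V_{11}\oplus V_{12}\oplus V_{22}$. Then $E$ is a simple algebra of rank two, and $P(c)$ is the orthogonal projection onto it. Determinants below are taken in $E$.

Let $f_1=c_1-c_2$, and choose $f_2\in V_{12}$ of the same norm. With $d=\gamma_\kappa$, define

$$h=\sqrt d\,f_1+f_2,\qquad k=-(f_1+\sqrt d\,f_2).$$

By Lemma 5.1(iv), $(h,\sqrt d\,k)$ is $\Gamma$-tangent, and hence so is $(h,k)$. The two vectors have equal norms. The cosine of their angle is $-\rho$, where

$$\rho=\frac{2\sqrt d}{1+d}=\frac{2\kappa}{1+2\kappa}.$$

Let $R:E\to E$ rotate $\mathrm{span}\{f_1,f_2\}$ so that $Rh=k$, and fix the orthogonal complement of that plane. Choose $F$ with the $n$-dimensional kernel

$$\{(u,Ru+v):\ u\in E,\ v\in E^\perp\}.$$

We verify (1) on this kernel. Write $u=tc+u'$ with $u'\perp c$. Then $\det Ru=\det u$, and

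$$\langle u,Ru+v\rangle\ge\|tc\|^2-\rho\|u'\|^2\ge\rho(\|tc\|^2-\|u'\|^2)=2\rho\det u .$$

For $a\in\mathrm{int}K$, put $g=P(c)a$, an interior point of the cone of $E$. The compression $P(c)P(a)P(c)$ acts on $E$ as its quadratic representation $P_E(g)$. Restrict the supremum in

$$\langle\xi,P(a)^{-1}\xi\rangle=\sup_\eta\{2\langle\xi,\eta\rangle-\langle\eta,P(a)\eta\rangle\}$$

to $\eta\in E$. Since $\|\eta\|^2\ge2|\det\eta|$ in $E$, we obtain

$$Q_a(u,Ru+v)\ge\|P_E(g)^{1/2}u\|^2+\|P_E(g)^{-1/2}Ru\|^2\ge2|\det u|\Big(\det g+\frac1{\det g}\Big)\ge4|\det u| .$$

The left side of (1) is thus at least $2(1+2\kappa)\rho\det u+4\kappa|\det u|\ge0$. Now apply (i) and (ii) of Lemma 5.1.

(ii): Put $\gamma=(8/\kappa)^{2r/(r-1)}$. Let $w_i=1$ for odd $i$ and $w_i=\gamma$ for even $i$. Set $x_i=\gamma^{-i}$ and $y_i=w_i/x_i$. Number the matrix positions

$$I_0=(1,1),\qquad I_i=(i,i+1)\quad(0<i<r),\qquad I_r=(r,r).$$

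For $I_i=(p,q)$, put $\delta_i=x_px_q(y_p+y_q)/(x_p+x_q)$. Then $\delta_0=1$ and $\delta_r=w_r$. For $0<i<r$, the number $\delta_i=(w_i+\gamma w_{i+1})/(1+\gamma)$ is within a factor two of $w_{i+1}$. Define $\epsilon>0$ by

$$r\log\epsilon=\tfrac12\log\delta_0+\sum_{i=1}^{r-1}(-1)^i\log\delta_i+\tfrac12(-1)^r\log\delta_r. \tag{7}$$

It follows that $\epsilon\le2\gamma^{-(r-1)/(2r)}=\kappa/4$.

Consider the $r+1$ equations $t_pt_q=\delta_i/\epsilon^{(-1)^i}$, where $I_i=(p,q)$. The first $r$ determine positive numbers $t_1,\dots,t_r$, and the last then follows from (7). With $a_i=t_i/x_i$, the multiplier of Lemma 5.1(iii) at the position $I_i$ equals $\epsilon^{(-1)^i}$.

Let $u$ and $v$ be the symmetric zero-one matrices supported on the even-numbered and odd-numbered positions, respectively. They are permutation matrices, and $\langle u,v\rangle=0$. The pair

$$h=u+\epsilon v,\qquad k=-(\epsilon u+v)$$

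is $2\gamma$-tangent, and $\langle h,k\rangle=-2\epsilon r$. Choose $F$ with the $n$-dimensional kernel

$$\{(sh+\xi,\ sk+\xi):\ s\in\Re,\ \xi\perp h+k\}.$$

The scalar product of such a pair is $\|\xi\|^2-2\epsilon rs^2$. To verify (1), we only need to consider pairs for which it is negative. By homogeneity, we may take $s=1$ and $\|\xi\|^2<2\epsilon r$.

As $\kappa\to0$, the products $(h+\xi)(k+\xi)$ tend uniformly to the orthogonal matrix $-uv$. By Proposition 4.2 and continuity of eigenvalues, $\inf_aQ_a(h+\xi,k+\xi)\ge r$ for small $\kappa$. If also $\kappa\le1/2$, the left side of (1) is at least

$$-2(1+2\kappa)\epsilon r+\kappa r\ge0 .$$

Lemma 5.1 finishes the proof. ∎

By (i), the bound $\gamma_\kappa^2$ for second-order cones cannot be increased. Since $\gamma_\kappa\sim\kappa^{-2}$ as $\kappa\to0$, (ii) shows that no bound $\gamma_\kappa^{1+\eta}$ with a fixed $\eta>0$ is valid in all ranks.

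On one second-order cone, the hypothesis is exact as well.

**Theorem 5.3** *Let $V$ be simple of rank two, let $\kappa\ge0$, and let $F:V\times V\to V$ be linear. Then $F$ satisfies Assumption 1.1 with constants $\kappa$ and $\kappa'=0$ if and only if $H_b$ is one-to-one on $\mathcal U_\kappa$ for every $b\in\mathrm{int}K$.*

Proof: The forward implication follows from Lemma 5.1(i) and Theorem 3.4. For the converse, put $\Gamma=\gamma_\kappa^2$. By Lemma 5.1(ii), it suffices to show that every pair with $\langle h,k\rangle+\kappa\,\omega(h,k)<0$ is $\Gamma$-tangent.

For such a pair, put $p=\langle h,k\rangle<0$ and $\tau=4\det h\det k/p^2$. In the coordinates of Proposition 2.5, let $J=\mathrm{diag}(1,-I)$. The Gram matrix of $h,Jk$ for the Lorentz form $u^TJv$ has the entries $\det h$, $p/2$ and $\det k$.

If $h$ and $Jk$ are linearly dependent, then $h$ is invertible and $k=(p/2)h^{-1}$. Thus $k=-P(a)h$ for $a=\sqrt{-p/2}\,(h^2)^{-1/2}$, and the pair is tangent at $(a^{-1},a)$.

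Suppose now that $h$ and $Jk$ are independent. It suffices to find a $\Gamma$-tangent pair $(h',k')$ with the following properties:

- $h'$ and $Jk'$ are independent, and $\langle h',k'\rangle<0$;
- it has the same $\tau$ and the same signs of the two determinants as $(h,k)$.

Indeed, after multiplying $h'$ and $k'$ by positive numbers, the two Gram matrices agree. By Witt's theorem [1, Chapter III], an isometry between subspaces of a nondegenerate quadratic space extends to the whole space. So there is a Lorentz transformation $\Lambda$ with $h=\Lambda h'$ and $k=J\Lambda Jk'=\Lambda^{-T}k'$.

One of $\pm\Lambda$ is an automorphism of $K$. By polar decomposition, every automorphism of $K$ has the form $OP(b)$, where $O$ is an algebra automorphism and $b\in\mathrm{int}K$. Algebra automorphisms are orthogonal and preserve tangency and condition numbers. Hence $(h,k)$ is $\Gamma$-tangent.

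It remains to construct $(h',k')$. Any scaled pair $(P(a)^{1/2}h,P(a)^{-1/2}k)$ lies in a subalgebra isomorphic to $\mathcal S_2$. There its matrix product has the characteristic polynomial $\lambda^2-p\lambda+\tau p^2/4$. Proposition 4.2 gives

$$Q_a(h,k)\ge2|p|\sqrt{\max\{1,\tau,1-\tau\}} .$$

For $\kappa>0$, the violation of (1) therefore implies

$$\max\{1,\tau,1-\tau\}<\Big(1+\frac1{2\kappa}\Big)^2=\frac{(1+\gamma_\kappa)^2}{4\gamma_\kappa}.$$

Thus, for every $\kappa\ge0$, we can choose $1<d<\gamma_\kappa$ such that $C:=(1+d)^2/(4d)$ satisfies $1-C<\tau<C$.

By Lemma 5.1(iv), the following pairs in $\mathcal S_2\subseteq V$ are $\Gamma$-tangent:

$$h'=\begin{pmatrix}\alpha&1\\1&\beta\end{pmatrix},\qquad k'=-\begin{pmatrix}\alpha&d\\d&\beta\end{pmatrix}.$$

Suppose $s:=\alpha\beta\ne0$. Since $J$ acts as the adjugate, dependence of $h'$ and $Jk'$ would force $\beta=-d\alpha$ and $\alpha=-d\beta$, which is impossible. We have

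$$\det h'=s-1,\qquad\det k'=s-d^2,\qquad\langle h',k'\rangle=-(\alpha^2+\beta^2+2d).$$

For fixed $s$, the sum $\alpha^2+\beta^2$ ranges over $[2|s|,\infty)$. So the value of $\tau$ for $(h',k')$ ranges over

$$\left\{t\,\frac{(s-1)(s-d^2)}{(|s|+d)^2}:\ 0<t\le1\right\}.$$

Up to exchanging $h$ and $k$, the following cases are exhaustive.

- If both determinants are negative, take $s=-d$. The range is $(0,C]$.
- If $\det h>0>\det k$, take $s=d$. The range is $[1-C,0)$.
- If both are positive, the reverse Cauchy–Schwarz inequality gives $0<\tau<1$. Take $s$ large.
- If $\det h=0>\det k$, take $s=1$. If $\det h>0=\det k$, take $s=d^2$.
- If both vanish, use instead $(h',k')=(c_1,-c_1)$, which is tangent at $(e,e)$. ∎

In particular, a linear problem on a second-order cone has an injective interior point map for all interior weights and all scalings exactly when it is monotone.

## 6 Concluding remarks

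We have extended the interior point homeomorphism of [17, 23] to a class containing non-monotone problems on every irreducible symmetric cone of rank at least two. Under Assumption 1.1, properness and existence hold for all interior weights, and uniqueness holds on $\mathcal W_\kappa$. Three questions are left open.

- For a simple algebra of rank $r\ge3$, the exact threshold lies between $\gamma_\kappa$ and $\gamma_\kappa^2$. Proposition 2.5 and Theorem 5.2(ii) suggest that the bound $\gamma_\kappa^{r/(r-1)}$ may suffice, but we have not proved this.
- We have not analyzed algorithms that follow the trajectories of Corollary 4.1.
- The homogeneous model of [23] relies on convexity of the image of the homogenized map. We do not know whether such a model exists for the present class.
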